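# Power-Saving Upper Bounds on Sizes of Permutation Arrays of Even Distance at Least 14

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(n,d)$ be the largest number of permutations of $n$ points with pairwise Hamming distances at least $d$. For even $d$ with $14\le d\le\sqrt n$ we prove
$$P(n,d)\le \min\left\{d^{5d},\,e^{O(\sqrt{\log n\log\log n})}\right\}\frac{n!}{n^{(d-1)/2-\gamma_d}},$$
with an explicit $\gamma_d\le\min\{1/6,3/d\}$. For fixed $\varepsilon>0$ and even $d$ with $14\le d\le n^{1/2-\varepsilon}$, this is smaller by a power of $n$ than the sphere packing bound, the bound of Yang, Dong and Chen, and every code–anticode bound. For fixed even $d\ge14$ other than $16,18,24$, we also show that it has the same order of magnitude as the optimum of Delsarte's linear program.

## I. Introduction

An $(n,d)$ *permutation array* (PA), or permutation code, is a set of permutations of $n$ points, any two of which differ in at least $d$ positions. We write $P(n,d)$ for the largest size of such a set. These arrays were studied in the 1970s [5], [8] and later found an application in power line communication [3].

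For fixed $d\ge4$, the best upper bounds on $P(n,d)$ that we know of have order $n!/n^{\lfloor (d-1)/2\rfloor}$, which is the order given by sphere packing. In this paper we improve the exponent for every even $d\ge14$. We also obtain a power saving for even $d=\beta n^\alpha$ with $0<\alpha<1/2$.

### A. Concepts and Notations

Let $S_n$ be the symmetric group on $\{0,\dots,n-1\}$, with identity $\mathbf 1$. The *support* of $\sigma\in S_n$ is the set of points it moves, and its *weight* $wt(\sigma)$ is their number. The Hamming distance is $d(\sigma,\tau)=wt(\sigma\tau^{-1})$. If $D_i$ is the number of derangements of $i$ points, a ball of radius $r$ has size
$$V(n,r)=\sum_{i\le r}\binom ni D_i\le \binom nr r!\le n^r .$$

For an element $X=\sum_\sigma X(\sigma)\sigma$ of the group algebra $\mathbb R[S_n]$, put
$$\Sigma(X)=\sum_\sigma X(\sigma),\qquad \|X\|=\max_\sigma |X(\sigma)|\,n^{wt(\sigma)/2}.$$
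Let $\deg X$ be the largest weight of a permutation with $X(\sigma)\ne0$. Then $\Sigma(XY)=\Sigma(X)\Sigma(Y)$ and $\deg XY\le\deg X+\deg Y$.

We call $X$ *central* if its coefficients are constant on conjugacy classes. A central $X$ acts as a real scalar $X[\lambda]$ in the irreducible representation indexed by a Young diagram $\lambda$ with $n$ boxes. The map $X\mapsto X[\lambda]$ is an algebra homomorphism, and $X[(n)]=\Sigma(X)$. We write $X\succeq0$ if $X[\lambda]\ge0$ for all $\lambda$. Equivalently, the matrix $(X(\sigma\tau^{-1}))_{\sigma,\tau}$ is positive semidefinite.

The *Plancherel measure* gives $\lambda$ the probability $(\dim\lambda)^2/n!$. Its expectation $\mathbb E$ satisfies $\mathbb E\,X[\lambda]=X(\mathbf 1)$ for central $X$.

A *type* $\mu$ is a partition with all parts at least 2, and $|\mu|$ is the sum of its parts. The monomial $x^\mu=\prod_i x_{\mu_i}$ in variables $x_2,x_3,\dots$ has *weight* $|\mu|$.

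### B. Previous Results

The classical upper bounds are the Deza–Vanstone bound [5] and the sphere packing bound,
$$DV(n,d)=\frac{n!}{(d-1)!},\qquad SP(n,d)=\frac{n!}{V(n,\lfloor (d-1)/2\rfloor)}.$$
Yang, Dong and Chen refined the second by counting constant-weight arrays. Their result for even distance is the one we improve.

**Theorem 1** [16]. For $2\le k\le n/2$,
$$P(n,2k)\le ME(n,k):=\frac{n!}{V(n,k-1)+\binom nk D_k/\lfloor n/k\rfloor}.$$

An *anticode* of diameter at most $d-1$ is a set $A\subseteq S_n$ whose pairwise distances are less than $d$. Every such set gives $P(n,d)\le n!/|A|$ [4], [8], and both $DV$ and $SP$ arise in this way. Let $AC(n,d)$ be the best bound of this kind. Frankl and Deza [8] found it for fixed $d$ and large $n$. Keller, Kupavskii, Lifshitz and Sheinfeld recently removed the restriction on $d$.

**Theorem 2** [11, Theorem 2]. There is an $n_0$ such that, for $n>n_0$ and $1\le d\le n$, a largest anticode of diameter at most $d-1$ is obtained as follows. For a suitable $0\le r\le (d-1)/2$, take all permutations that move at most $r$ points outside a fixed set of $d-1-2r$ points.

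Delsarte's bound $LP(n,d)$ is the maximum of $\Sigma(\phi)$ over central $\phi\succeq0$ that have nonnegative coefficients and satisfy $\phi(\mathbf 1)=1$ and $\phi(\sigma)=0$ for $0<wt(\sigma)<d$.

**Proposition 1** [4], [14]. If $F\succeq0$ is central, $\deg F<d$ and $\Sigma(F)>0$, then
$$P(n,d)\le LP(n,d)\le \frac{n!\,F(\mathbf 1)}{\Sigma(F)}.$$

For the first inequality, take an $(n,d)$ PA $C$ and average $|C|^{-1}\sum_{\sigma,\tau\in C}\sigma\tau^{-1}$ over conjugation. For the second, note that $F(\mathbf 1)=(F\phi)(\mathbf 1)=\mathbb E(F[\lambda]\phi[\lambda])\ge\Sigma(F)\Sigma(\phi)/n!$.

Linear and semidefinite programs have been solved for small $n$ in [14], [1], [2]. The work closest to ours in method is that of Dukes and Sawchuck [6], who bounded $P(n,4)$ for general $n$ by an optimization over Young diagrams. Their bound still has order $(n-1)!$.

### C. Organization and New Results

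For even $d\ge14$ put
$$\gamma_d^*=\begin{cases}1/(d-2),& d\equiv0\pmod4,\\ 1/(d-8),& d\equiv2\pmod 4.\end{cases}$$
Let $\gamma_d=\gamma_d^*$, except that $\gamma_{16}=1/6$, $\gamma_{18}=1/8$ and $\gamma_{24}=1/18$. In all cases $\gamma_d\le\min\{1/6,3/d\}$.

Section II proves that, for even $d$ with $14\le d\le\sqrt n$,
$$P(n,d)\le d^{5d}\,\frac{n!}{n^{(d-1)/2-\gamma_d}}\qquad\text{and}\qquad P(n,d)\le e^{O(\sqrt{\log n\log\log n})}\,\frac{n!}{n^{(d-1)/2-\gamma_d}}.$$

Section III compares these bounds with $DV$, $SP$, $ME$ and $AC$. The gain is a factor $\Omega(n^{1/2-\gamma_d})$ for fixed even $d\ge14$, and at least $n^{1/2-\alpha-o(1)}$ for even $d\sim\beta n^\alpha$ with $0<\alpha<1/2$. We then show that our bound has the exact order of $LP(n,d)$ for fixed even $d\ge14$ other than $16,18,24$.

We claim no improvement for odd $d$, for $d\le12$, or for $d$ of order $\sqrt n$ or larger. For fixed odd $d\ge5$, we prove that $LP(n,d)$ has the same order as $SP(n,d)$.

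## II. The New Upper Bounds

The sphere packing bound is Proposition 1 with $F$ the square of the sum of a ball. For even $d$ this choice has degree at most $d-2$, although degree $d-1$ is allowed. We use the remaining degree by means of power sums of Jucys–Murphy elements.

The scaling of these sums and the grading by weight are suggested by Kerov's central limit theorem [9]. The nonnegative polynomials we form from them are modelled on the forms that Motzkin and Reznick obtained from the arithmetic–geometric mean inequality; see [13].

**Lemma 1.** If $\deg X\le i$ and $\deg Y\le l$, where $l\ge1$, then $\|XY\|\le3(i+l)^l\|X\|\,\|Y\|$.

*Proof:* Let $\sigma$ have support $W$ and weight $w$. Consider a nonzero term $X(\sigma\tau^{-1})Y(\tau)$ of $(XY)(\sigma)$, and suppose that $\tau$ moves $f$ points outside $W$. At each of these points $\tau$ differs from both $\mathbf 1$ and $\sigma$. At each point of $W$ it differs from at least one of them. Hence
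$$w+2f\le wt(\tau)+wt(\sigma\tau^{-1})\le i+l,$$
and the term has absolute value at most $\|X\|\,\|Y\|\,n^{-w/2-f}$.

There are at most $n^f/f!$ choices for the $f$ points. After that there are at most $V(i+l,l)\le(i+l)^l$ choices for $\tau$. Summing over $f$ proves the lemma. QED.

The Jucys–Murphy elements are the sums of transpositions $J_v=\sum_{u<v}(u\;v)$. For $l\ge2$ define
$$T_l=\sum_vJ_v^{\,l-1},\qquad y_l=n^{-l/2}\bigl(T_l-T_l(\mathbf 1)\mathbf 1\bigr).$$
By a theorem of Jucys [10], $T_l$ is central and
$$T_l[\lambda]=\sum_{\square\in\lambda}c(\square)^{l-1},\tag{1}$$
where the *content* $c(\square)$ of a box is its column index minus its row index.

**Lemma 2.** Let $2\le l\le\sqrt n$.

(I) $\deg y_l=l$, and the part of $y_l$ of weight $l$ is $n^{-l/2}$ times the sum of all $l$-cycles.

(II) $\|y_l\|\le3l^l$.

(III) If $l$ is odd, then $y_l[\lambda]\ge-3l^l\sqrt n$ for every $\lambda$.

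(IV) $\Sigma(y_l)\ge(\sqrt n/2)^l$.

*Proof:* The coefficient $T_l(\sigma)$ counts the tuples $(v,u_1,\dots,u_{l-1})$ with all $u_i<v$ and $(u_1\,v)\cdots(u_{l-1}\,v)=\sigma$. Suppose that such a tuple contains $N$ distinct points, and that $\sigma$ has $q$ cycles on them, counting fixed points.

We use the classical count of Hurwitz. When the transpositions are multiplied one at a time, each merges two cycles or splits one. The first occurrence of each point $u_i$ is a merge, so there are at least $N-1$ merges. Merges outnumber splits by $N-q$, so there are at least $q-1$ splits. Thus
$$l-1\ge N+q-2.\tag{2}$$
Write $N=wt(\sigma)+f$. For given $\sigma$ and $f$ there are at most $l^ln^f/f!$ tuples, since $N\le l$.

Part (I). We have $wt(\sigma)\le N\le l$. If $wt(\sigma)=l$, then (2) gives $q=1$. Each $l$-cycle comes from exactly one tuple, in which $v$ is its largest point.

Part (II). If $\sigma\ne\mathbf 1$, then $q\ge f+1$, so (2) gives $f\le(l-wt(\sigma))/2$. Hence $T_l(\sigma)\le3l^ln^{(l-wt(\sigma))/2}$.

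Part (III). If $\sigma=\mathbf 1$, then $f=N=q\le(l+1)/2$. Hence $T_l(\mathbf 1)\le3l^ln^{(l+1)/2}$. For odd $l$, (1) gives $T_l[\lambda]\ge0$.

Part (IV). All coefficients of $y_l$ are nonnegative. Since $l^2\le n$, the number of $l$-cycles is at least $n^l/(2l)\ge(n/2)^l$. QED.

Multiplying one factor at a time and using Lemmas 1 and 2, we obtain
$$\|y^\mu\|\le(3h^2)^{|\mu|}\qquad\text{for }|\mu|\le h\le\sqrt n.\tag{3}$$

The next lemma finds a monomial of odd weight that is dominated by squares of smaller weight, apart from a small power of one variable of odd index.

**Lemma 3.** Let $h=2m+2\ge14$. There are an odd $j$ with $3\le j\le m$, a monomial $B$ of weight $(h-1-j)/2$, and monomials $M_0,M_1,M_2$ of weight at most $m$, such that for all real values of the variables
$$|x_j|^{1-2\gamma_h}B^2\le M_0^2+M_1^2+M_2^2.\tag{4}$$

*Proof:* Use the following table.

| $m$ | $j$ | $2\gamma_h$ | $B$ | $M_0$ | $M_1$ | $M_2$ |
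|---|---|---|---|---|---|---|
| odd, $\ne7,11$ | $m$ | $1/j$ | $x_2^ax_3^b$ | $x_j$ | $x_2^{2a+1}x_3^{2b-1}$ | $x_2^{2a-2}x_3^{2b+1}$ |
| even, $\ne8$ | $m-3$ | $1/j$ | $x_2^ax_3^b$ | $x_jx_3$ | $x_2^{2a+1}x_3^{2b-2}$ | $x_2^{2a-2}x_3^{2b}$ |
| $7$ | $7$ | $1/3$ | $x_2^2$ | $x_7$ | $x_2^3$ | $x_2^3$ |
| $8$ | $7$ | $1/4$ | $x_2x_3$ | $x_7$ | $x_2^4$ | $x_2x_3^2$ |
| $11$ | $9$ | $1/9$ | $x_2^2x_3$ | $x_9x_2$ | $x_2^4x_3$ | $x_2x_3^3$ |

Here $a,b$ are positive integers with $2a+3b=(m+1)/2$ in the first row and $2a+3b=(m+4)/2$ in the second. They exist because these numbers are equal to 5 or are at least 7. The conditions on the weights can be read from the table.

Put $M=\max_i|M_i|$. In the first, second and fifth rows, $M_1=x_2^{p_1}x_3^{q_1}$ and $M_2=x_2^{p_2}x_3^{q_2}$ have weight exactly $m$. If $p_2\le p\le p_1$ and $q_1\le q\le q_2$, then $(p,q)$ is a nonnegative linear combination of $(p_1,q_1)$ and $(p_2,q_2)$. Comparing weights shows that the coefficients sum to $(2p+3q)/m$. Therefore
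$$|x_2|^p|x_3|^q\le M^{(2p+3q)/m}.$$
In the five rows, the left side of (4) equals, respectively,
$$\begin{aligned}
&|M_0|^{1-1/j}\,x_2^{2a}x_3^{2b}&&\le M^{1-1/j}M^{1+1/j},\\
&|M_0|^{1-1/j}\,x_2^{2a}|x_3|^{2b-1+1/j}&&\le M^{1-1/j}M^{1+1/j},\\
&|M_0|^{2/3}|M_1|^{4/3},\\
&|M_0|^{3/4}|M_1|^{1/4}|M_2|,\\
&|M_0|^{8/9}\,|x_2|^{28/9}x_3^2&&\le M^{8/9}M^{10/9}.
\end{aligned}$$
The second line uses $m+1+3/j=m(1+1/j)$. Each expression is at most $M^2$. QED.

To let the distance grow with $n$, we will multiply by the square of $G_r=\sum_{wt(\sigma)\le r}\sigma$.

**Lemma 4.** If $r\le\sqrt n$ and $wt(\sigma)=w$, then $G_r^2(\sigma)\le2\cdot3^w\,n^{r-w/2}$.

*Proof:* The coefficient $G_r^2(\sigma)$ counts the permutations $\tau$ within distance $r$ of both $\mathbf 1$ and $\sigma$. Given such a $\tau$, split the support of $\sigma$ into the set $W_0$ where $\tau$ agrees with $\mathbf 1$, the set $W_1$ where it agrees with $\sigma$, and the remainder $W_2$. Write $w_i=|W_i|$.

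The map $\tau\mapsto\tau^{-1}\sigma$ permutes the set being counted and interchanges $w_0$ and $w_1$. At the cost of a factor 2, we may therefore assume $w_1\ge w_0$.

Fix one of the at most $3^w$ splittings. The support of $\tau$ lies in some $r$-set containing $W_1\cup W_2$, and the values of $\tau$ on $W_1$ are prescribed. So the number of choices for $\tau$ is at most
$$\frac{n^{r-w_1-w_2}}{(r-w_1-w_2)!}\,(r-w_1)!\le n^{r-w_1-w_2}r^{w_2}\le n^{r-w_1-w_2/2}\le n^{r-w/2}.$$
QED.

**Theorem 3.** Let $h\ge14$ be even, let $r=0$ or $r\ge2$, and suppose $d=h+2r\le\sqrt n$. Then
$$P(n,d)\le LP(n,d)\le h^{5h}\,\frac{n!}{n^{(d-1)/2-\gamma_h}}.$$
In particular, $P(n,d)\le d^{5d}\,n!/n^{(d-1)/2-\gamma_d}$ for every even $d$ with $14\le d\le\sqrt n$.

*Proof:* Substitute $y_l$ for $x_l$ in the monomials of Lemma 3, and define the central elements
$$Q=y_jB^2+3h^hn^{\gamma_h}\left(M_0^2+M_1^2+M_2^2\right),\qquad F=QG_r^2 .$$
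If $y_j[\lambda]\ge0$, then clearly $Q[\lambda]\ge0$. If $y_j[\lambda]<0$, then Lemma 2(III) gives $|y_j[\lambda]|^{2\gamma_h}\le3h^hn^{\gamma_h}$, and $Q[\lambda]\ge0$ follows from (4). Hence $F\succeq0$. Also $\deg F\le h-1+2r=d-1$.

By (3), $\|Q\|\le10h^h(3h^2)^{h-1}n^{\gamma_h}$. There are at most $n^w$ permutations of weight $w$, so Lemma 4 gives
$$F(\mathbf 1)=\sum_\sigma Q(\sigma)G_r^2(\sigma^{-1})\le\sum_{w<h}n^w\cdot\|Q\|n^{-w/2}\cdot2\cdot3^wn^{r-w/2}\le3^h\|Q\|\,n^r.$$

Since $r\ne1$, we have $D_r\ge r!/3$. Together with $r^2\le n$, this gives $V(n,r)\ge n^r/6$. By Lemma 2(IV),
$$\Sigma(F)\ge\Sigma(y_jB^2)\,V(n,r)^2\ge(\sqrt n/2)^{h-1}\,n^{2r}/36.$$
Therefore
$$\frac{F(\mathbf 1)}{\Sigma(F)}\le60\cdot18^hh^{3h-2}\,n^{\gamma_h-(d-1)/2}\le h^{5h}\,n^{\gamma_h-(d-1)/2},$$
and Proposition 1 completes the proof. QED.

**Corollary 1.** There is an absolute constant $K$ such that, for every even $d$ with $14\le d\le\sqrt n$,
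$$P(n,d)\le e^{K\sqrt{\log n\log\log n}}\,\frac{n!}{n^{(d-1)/2-\gamma_d}}.$$

*Proof:* Let $h$ be the least even integer that is at least $\max\{14,\sqrt{\log n/\log\log n}\}$. Both $(h+2)^{5(h+2)}$ and $n^{\gamma_h}\le n^{3/h}$ are $e^{O(\sqrt{\log n\log\log n})}$. If $d\le h+2$, use the last statement of Theorem 3. Otherwise use Theorem 3 with this $h$ and $r=(d-h)/2\ge2$. QED.

## III. Comparison of Upper Bounds

### A. The Previous Bounds

For $d=2k$ let
$$U(n,d)=\min\{DV(n,d),\,SP(n,d),\,ME(n,k),\,AC(n,d)\}.$$

**Lemma 5.** If $n>n_0$ and $4\le d=2k\le\sqrt n$, then $U(n,d)\ge n!/(d\,n^{k-1})$.

*Proof:* Since $D_k\le k!/2$ and $\lfloor n/k\rfloor\ge n/(2k)$, the denominator of $ME(n,k)$ is at most $(k+1)n^{k-1}$. An anticode in Theorem 2 has $r\le k-1$ and size at most
$$\binom nr(d-1-r)!\le n^rd^{\,d-1-2r}\le d\,n^{k-1}.$$
Finally, $DV$ and $SP$ are at least $AC$. QED.

**Theorem 4.** Let $d$ be even and let $n\to\infty$.

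(I) For fixed $d\ge14$, $U(n,d)/P(n,d)=\Omega(n^{1/2-\gamma_d})$.

(II) For constants $0<\alpha<1/2$ and $\beta>0$, if $d\sim\beta n^\alpha$ then $U(n,d)/P(n,d)\ge n^{1/2-\alpha-o(1)}$.

(III) For fixed $\varepsilon>0$, $U(n,d)/P(n,d)\ge n^{\min\{\varepsilon,1/3\}-o(1)}$ uniformly for $14\le d\le n^{1/2-\varepsilon}$.

*Proof:* Part (I) follows from Theorem 3 and Lemma 5. By Corollary 1 and Lemma 5, the ratio is at least $n^{1/2-\gamma_d-o(1)}/d$, uniformly for $14\le d\le\sqrt n$. If $d\le\log n$, this is at least $n^{1/3-o(1)}$. If $d>\log n$, then $n^{\gamma_d}\le e^3$. Parts (II) and (III) follow. QED.

**Example 1.** For $d=14$ the element $Q$ is $y_2^2y_3^3$ plus a constant times $n^{1/6}(y_2^6+2y_3^4)$. It gives $P(n,14)=O(n!/n^{19/3})$, while $U(n,14)$ has order $n!/n^6$. Similarly $P(n,20)=O(n!/n^{85/9})$, while $U(n,20)$ has order $n!/n^9$. Our constants are large, so these are improvements only for large $n$.

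### B. The Linear Programming Bound

We now bound $LP(n,d)$ from below. Throughout this subsection $d$ is fixed, and is either odd and at least 5, or even and at least 14. Implied constants depend only on $d$, and $n$ is sufficiently large. Put $\gamma_d^*=0$ for odd $d$, and let
$$\rho=n^{\gamma_d^*}\le n^{1/6},\qquad\delta=\rho\,n^{-(d-1)/2}.$$
Let $\chi^\lambda$ be the irreducible character indexed by $\lambda$, divided by its degree. We use two published results.

* **Limit shape** [12], [15]. For a function $\omega$ on $[-2,2]$, let $\Lambda(\omega)=\{(s,t)\in[0,2]^2:s+t\le\omega(s-t)\}$. Put $\omega_0(u)=\frac2\pi\left(u\arcsin\frac u2+\sqrt{4-u^2}\right)$. A Plancherel random diagram, scaled by $n^{-1/2}$, lies in $[0,3]^2$ with probability tending to 1. The area of its symmetric difference with $\Lambda(\omega_0)$ tends to 0 in probability.

* **Character bound** [7, Theorem 1]. There is an absolute constant $K_0$ with the following property. If $\lambda$ has at most $R$ rows and at most $R$ columns, and $\ell$ is the least number of transpositions with product $\sigma$, then $|\chi^\lambda(\sigma)|\le(K_0\max\{R,\ell\}/n)^\ell$.

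For a fixed type $\mu$, let $C_\mu$ be the class of permutations whose nontrivial cycles have lengths $\mu$. Then $|C_\mu|=\Theta(n^{|\mu|})$. Put $H_\mu=n^{-|\mu|/2}\sum_{\sigma\in C_\mu}\sigma$, so that
$$H_\mu[\lambda]=n^{-|\mu|/2}|C_\mu|\,\chi^\lambda(\sigma)\qquad(\sigma\in C_\mu).\tag{5}$$
By Lemma 2(I), the part of $y^\mu$ of weight $|\mu|$ is $z_\mu H_\mu$, where $z_\mu$ is the product of the factorials of the multiplicities in $\mu$. By (3), the rest of $y^\mu$ is a combination of the $H_{\mu'}$ with $|\mu'|<|\mu|$, with bounded coefficients. Inverting this triangular system gives
$$H_\mu=y^\mu/z_\mu+\sum_{|\mu'|<|\mu|}O(1)\,y^{\mu'},\tag{6}$$
where the empty type is included.

We first construct diagrams on which the $y_l$ take nearly prescribed values.

**Lemma 6.** There is a constant $c_0\in(0,1]$ with the following property. Let $|\xi_l|\le c_0\sqrt n$ for $2\le l\le3d$, let $\alpha_1,\alpha_2\in[0,1]$, and put $\pi_l=(\alpha_1^l-(-\alpha_2)^l)/l$. Then some diagram $\lambda$ with $n$ boxes and $O(n^{2/3})$ rows and columns satisfies
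$$y_l[\lambda]=\xi_l+\rho^l\pi_l+O(\rho^{l-1})\qquad(2\le l\le3d).$$
If $\alpha_1=\alpha_2=0$, the error is at most a constant $L$.

*Proof:* Let $I_l(\omega)=\frac12\int_{-2}^2u^{l-1}(\omega(u)-|u|)\,du$. For the functions used below, this is the integral of $(s-t)^{l-1}$ over $\Lambda(\omega)$. In particular $I_1(\omega_0)=1$.

By (1) and the limit shape theorem, $n^{-(l+1)/2}T_l[\lambda]\to I_l(\omega_0)$ in probability. By (3), $\mathbb E\,y_l[\lambda]^2=O(1)$. Hence the numbers $t_l=n^{-(l+1)/2}T_l(\mathbf 1)$ also tend to $I_l(\omega_0)$.

Fix smooth functions $g_1,\dots,g_{3d}$ supported in $[-1,1]$ such that, for $1\le i,l\le 3d$, the integral $\frac12\int u^{l-1}g_i(u)\,du$ is 1 if $i=l$ and 0 otherwise. Put $\omega=\omega_0+\sum_ib_ig_i$, where
$$b_1=-(\alpha_1+\alpha_2)\rho/\sqrt n,\qquad b_l=\xi_l/\sqrt n+t_l-I_l(\omega_0)\quad(l\ge2).$$
On $[-1,1]$ we have $|\omega_0'|\le1/3$ and $\omega_0(u)>|u|$. So for small $c_0$ and large $n$, the function $\omega$ is 1-Lipschitz and $\omega(u)\ge|u|$.

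It follows that the unit lattice squares contained in $\sqrt n\,\Lambda(\omega)$ form a Young diagram and leave an area $O(\sqrt n)$ uncovered. The whole region has area $n-(\alpha_1+\alpha_2)\rho\sqrt n$. For $l\ge2$, the $(l-1)$st powers of the contents of this diagram sum to
$$n^{(l+1)/2}I_l(\omega)+O(n^{l/2})=T_l(\mathbf 1)+n^{l/2}(\xi_l+O(1)).$$

Add $\lfloor\alpha_2\rho\sqrt n\rfloor$ boxes to the first column. Then add $\alpha_1\rho\sqrt n+O(\sqrt n)$ boxes to the first row, so that the total is $n$. The new boxes contribute $n^{l/2}(\rho^l\pi_l+O(\rho^{l-1}))$ to (1). When $\alpha_1=\alpha_2=0$ they contribute $O(n^{l/2})$. QED.

For a nonnegative measure $\nu$ on diagrams with $n$ boxes, put $\psi_\nu=\sum_\lambda\nu(\lambda)\chi^\lambda$. Call $\nu$ *admissible* if its total mass is at most 1 and
$$2^{-wt(\sigma)}|\psi_\nu(\sigma)|\le\delta n^{-1/4}\qquad\text{whenever }wt(\sigma)\ge d.\tag{7}$$
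The admissible measures form a compact convex set.

**Lemma 7.** The following measures are admissible for large $n$.

(I) The restriction of the Plancherel measure to any set of diagrams.

(II) A mass $\kappa\le1$ at a diagram $\lambda$ with $O(n^{2/3})$ rows and columns, provided that
$$\kappa\,y^\mu[\lambda]=O\left(\rho^{\max\{2,\,|\mu|-d+2\}}\right)\qquad\text{for }|\mu|\le3d.\tag{8}$$

*Proof:* Let $w=wt(\sigma)$. If $w>\sqrt n$, then (7) follows from $|\psi_\nu|\le1$. For $d\le w\le\sqrt n$, it suffices to show that $\psi_\nu(\sigma)=O(\rho^2n^{-d/2})$, because $\rho^2n^{-d/2}\le\delta n^{-1/3}$.

Part (I). Orthogonality of characters gives $\sum_\tau\psi_\nu(\tau)^2\le1$. The class of $\sigma$ has at least $\binom nw\ge\binom nd$ elements, so $\psi_\nu(\sigma)=O(n^{-d/2})$.

Part (II). For $w\le3d$, equations (5), (6) and (8) give $\psi_\nu(\sigma)=O(\rho^{w-d+2}n^{-w/2})=O(\rho^2n^{-d/2})$. For $3d<w\le\sqrt n$, apply the character bound with $w/2\le\ell\le w$. It gives $|\chi^\lambda(\sigma)|\le(O(n^{-1/3}))^{\ell}=O(n^{-d/2})$. QED.

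**Lemma 8.** Let $F=\sum_{0<|\mu|<d}a_\mu H_\mu$, and let $S$ be the maximum of $\sum_\lambda\nu(\lambda)F[\lambda]$ over admissible $\nu$. Then $a_\mu=O(S)$ for all $\mu$, and $a_\mu=O(S/\rho)$ for $|\mu|=d-1$.

*Proof:* We may assume $F\ne0$.

*Step 1: all coefficients.* Put $A=\max|a_\mu|=\|F\|$. We have $\mathbb E\,F[\lambda]=0$ and $\mathbb E\,F[\lambda]^2=\sum_\sigma F(\sigma)^2=\Theta(A^2)$. Lemma 1 gives $\mathbb E\,F[\lambda]^4=O(A^4)$. By Hölder's inequality, $\mathbb E|F[\lambda]|=\Omega(A)$. Restricting the Plancherel measure to $\{F[\lambda]>0\}$ shows that $S\ge\frac12\mathbb E|F[\lambda]|=\Omega(A)$. This proves the first assertion, and the whole lemma for odd $d$.

Now let $d=2m+2$, and scale $F$ so that $S=1$. Put $j=m$ for odd $m$ and $j=m-3$ for even $m$, so that $\rho^j=\sqrt n$. By (6), $F=p(y_2,\dots,y_{d-1})$ for a polynomial $p$ of weight at most $2m+1$ with bounded coefficients. It suffices to show that its coefficients of weight $2m+1$ are $O(1/\rho)$. We will use the inequality $F[\lambda]\le1/\kappa$, which holds whenever Lemma 7(II) applies. Write
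$$p=p_0+\sum_{i=m+1}^{2m+1}x_i\,p_i,$$
where $p_0$ and the $p_i$ involve only $x_2,\dots,x_m$.

*Step 2: terms containing $x_i$ with $i>m$.* Let $A_i$ be the largest absolute value of a coefficient of $p_i$, and assume $A_i>0$. Every nonzero polynomial is free of zeros on some closed cube of side $2L$: move the cube far in a direction in which the leading homogeneous form is nonzero. By compactness of the unit sphere of polynomials of weight at most $m$, there is such a cube with center $(\xi_2,\dots,\xi_m)=O(1)$ on which $|p_i|=\Omega(A_i)$.

Take $\xi_i=\pm\rho$, with the sign of $p_i$ on this cube, and let the other $\xi_l$ and $\alpha_1,\alpha_2$ be zero. Lemma 6 gives a diagram with $F[\lambda]\ge\Omega(\rho A_i)-O(1)$.

If $\mu$ has $q$ parts equal to $i$, then $y^\mu[\lambda]=O(\rho^q)$ and $q\le\max\{2,|\mu|-2m\}$. So (8) holds with $\kappa=1$. Hence $A_i=O(1/\rho)$.

*Step 3: terms containing $x_{m-1}$, for even $m$.* Give $x_l$ the *modified weight* $w_l=l$, except that $w_{m-1}=m$. Put $\theta=\sqrt\rho$. For $\eta=(\eta_2,\dots,\eta_m)\in[-c_0,c_0]^{m-1}$, apply Lemma 6 with $\xi_l=\theta^{w_l}\eta_l$ for $l\le m$ and all other parameters zero. This is allowed because $m\ge6$ implies $\theta^m\le\rho^{m-3}=\sqrt n$.

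Take $\kappa=\theta^{-2m}$. If $\mu$ has $q$ parts equal to $m-1$, then $\kappa\,y^\mu[\lambda]=O(\rho^{(|\mu|-2m+q)/2})$. For $q\ge3$ we have $|\mu|-q\ge3(m-2)\ge2m$. Thus $q\le\max\{2,|\mu|-2m\}$ in every case, and (8) holds.

Let $R(\eta)$ be the sum of the terms of $p_0(\theta^{w_2}\eta_2,\dots,\theta^{w_m}\eta_m)$ of modified weight greater than $2m$. Let $A'$ be the largest absolute value of a coefficient of $R$. Since $y_l[\lambda]=\theta^{w_l}(\eta_l+o(1))$ for $l\le m$,
$$F[\lambda]=R(\eta)+o(A')+O(\theta^{2m}).$$

There is no variable of weight 1, so a monomial of weight at most $m$ also has modified weight at most $m$. Hence no monomial of $R$ is a square, and $R$ has mean zero on $[-c_0,c_0]^{m-1}$. By compactness its maximum there is $\Omega(A')$. Now $F[\lambda]\le1/\kappa$ gives $A'=O(\theta^{2m})$.

A monomial of $p_0$ of weight $2m+1$ that contains $x_{m-1}$ has modified weight at least $2m+2$. Its coefficient is therefore $O(\theta^{-2})=O(1/\rho)$.

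*Step 4: the remaining terms.* Let $p^*$ be the sum of the terms of weight $2m+1$ not covered by Steps 2 and 3. It involves only $x_2,\dots,x_j$, together with $x_{m-2}$ and $x_m$ when $m$ is even.

Choose $\alpha_1,\alpha_2\in[0,c_0/2]$, and choose $|\eta_l|\le c_0/2$ for $l\le j$. Put $\eta_l=\pi_l$ for $l>j$. Lemma 6, with $\xi_l=\rho^l(\eta_l-\pi_l)$, gives a diagram with $y_l[\lambda]=\rho^l\eta_l+O(\rho^{l-1})$ for all $2\le l\le3d$. Condition (8) holds with $\kappa=\rho^{-2m}$, and Steps 2 and 3 give
$$F[\lambda]=\rho^{2m+1}p^*(\eta)+O(\rho^{2m}).$$
Hence $p^*(\eta)\le O(1/\rho)$. Negating the $\eta_l$ with odd $l\le j$ negates $p^*(\eta)$, so $|p^*(\eta)|=O(1/\rho)$.

The values taken here by the variables of $p^*$ form a set that is independent of $n$ and has nonempty interior. For odd $m$ this is clear. For even $m$ it holds because the Jacobian of $(\pi_{m-2},\pi_m)$ with respect to $(\alpha_1,\alpha_2)$ is $(\alpha_1\alpha_2)^{m-3}(\alpha_1^2-\alpha_2^2)$. By equivalence of norms, the coefficients of $p^*$ are $O(1/\rho)$. QED.

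**Theorem 5.** For fixed odd $d\ge5$ and for fixed even $d\ge14$,
$$LP(n,d)=\Omega\left(\frac{n!}{n^{(d-1)/2-\gamma_d^*}}\right).$$
Consequently $LP(n,d)=\Theta(n!/n^{(d-1)/2-\gamma_d})$ for fixed even $d\ge14$ other than $16,18,24$, and $LP(n,d)=\Theta(SP(n,d))$ for fixed odd $d\ge5$.

*Proof:* Let $c>0$ be a small constant, and put
$$e_\mu=-c\,\delta\,2^{|\mu|}n^{-|\mu|/2}|C_\mu|\qquad(0<|\mu|<d).$$
Then $e_\mu=O(c\rho)$ for $|\mu|=d-1$, and $e_\mu=O(c)$ otherwise. If $c$ is small enough, Lemma 8 gives $\sum a_\mu e_\mu\le S$ for every choice of the $a_\mu$. By the separation theorem for compact convex sets, some admissible $\nu$ satisfies $\sum_\lambda\nu(\lambda)H_\mu[\lambda]=e_\mu$ for all these $\mu$. Define
$$\phi(\sigma)=c\,\delta+2^{-wt(\sigma)}\psi_\nu(\sigma).$$
By (5), $\phi(\sigma)=0$ for $0<wt(\sigma)<d$. By (7), $\phi(\sigma)\ge0$ for $wt(\sigma)\ge d$. Also $0<\phi(\mathbf 1)\le2$.

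The matrix $(2^{-d(\sigma,\tau)})$ is the entrywise product, over all points $i$, of the positive semidefinite matrices with entry $1$ if $\sigma(i)=\tau(i)$ and $1/2$ otherwise. Since $\psi_\nu\succeq0$, the Schur product theorem gives $2^{-wt}\psi_\nu\succeq0$. Thus $\phi\succeq0$ and $\Sigma(\phi)\ge c\,\delta\,n!$. So $\phi/\phi(\mathbf 1)$ is feasible, and $LP(n,d)\ge c\,\delta\,n!/2$.

The matching upper bounds are Theorem 3 for even $d$, and Proposition 1 with $F=G_{(d-1)/2}^2$ for odd $d$. QED.

Theorem 5 concerns the linear program only. It does not assert that permutation arrays of these sizes exist.
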